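# Nearly Optimal Error Tolerance in Zeroth-Order Bilevel Optimization, and Its Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Aghasi, Kwon and Ghadimi find an $\epsilon$-stationary point of a smooth stochastic bilevel problem, with $n$ upper-level variables and a strongly convex lower level in $m$ variables, from $O((n+m)/\epsilon^2)$ unbiased function evaluations. We ask how far this guarantee extends when each evaluation also carries a bounded error, which may depend on earlier queries.

For unconstrained problems with fixed regularity constants, we determine, up to logarithmic factors, the smallest hypergradient norm that polynomially many evaluations can guarantee. An algorithm that combines an adjoint vector with an estimated Jacobian attains it with $\tilde O((n+m)/\epsilon^2+nm/\epsilon)$ evaluations. Omitting the Jacobian removes the $nm$ term, but can lose much accuracy when $m\gg n$.

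Our main lower bound shows that this trade-off is unavoidable. For every fixed $J$ and large enough $n$ and $m/n$, improving on the Jacobian-free guarantee by more than a logarithmic factor requires $\Omega(nm^{1-1/J})$ evaluations, even for randomized algorithms and without sampling noise. This bound relies on the errors depending on the history. If the lower level is deterministic and exact, and the upper-level error is a fixed function, we attain the nearly optimal accuracy at a cost nearly linear in $n+m$.

## 1 Introduction

Consider the stochastic bilevel program (BLP)

$$
\min_{x\in\mathbb R^n}\ \psi(x):=f(x,y^*(x)),\qquad y^*(x)=\arg\min_{y\in\mathbb R^m}g(x,y),
$$

where $f=\mathbb E_\xi F(\cdot,\xi)$, $g=\mathbb E_\zeta G(\cdot,\zeta)$, and $g(x,\cdot)$ is strongly convex. A random point $\hat x$ is *$\epsilon$-stationary* if $\mathbb E\|\nabla\psi(\hat x)\|^2\le\epsilon$. At a point $w=(x,y)$, write

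$$
H=\nabla^2_{yy}g,\qquad B=\nabla^2_{yx}g\in\mathbb R^{m\times n},\qquad W^*=-H^{-1}B,\qquad \bar\nabla(w)=\nabla_xf+W^{*\top}\nabla_yf. \tag{1}
$$

When $y=y^*(x)$, the matrix $W^*$ is the Jacobian of $y^*$ and $\bar\nabla(w)=\nabla\psi(x)$.

Aghasi, Kwon and Ghadimi [1] reach $\epsilon$-stationarity with $O((n+m)/\epsilon^2)$ values of $F$ and $G$. They obtain the linear dependence on dimension by never estimating a matrix of second derivatives.

Their analysis takes each sampled value to be computed exactly. A simulator usually adds rounding, discretization or solver error that does not average out, and warm starts make this error depend on earlier queries. Finite differences amplify it. With the parameters of [1, Theorem 3], differences of values of $G$ are multiplied by $\Omega(n^{3/2}/\epsilon)$. An error of size $\epsilon^{3/2}n^{-3/2}$ whose sign follows one coordinate of the sampling direction therefore already biases the hypergradient estimate by $\Omega(\sqrt\epsilon)$. We ask how much error any algorithm can tolerate, and whether the linear dependence on dimension survives up to that limit.

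**Previous Results and the Contributions of this Work.** Fully zeroth-order methods for BLP are analyzed in [1, 2, 3], all with unbiased evaluations. Lower bounds are known for stochastic first-order BLP [4, 5, 6], and for single-level zeroth-order problems, where the dependence on dimension is linear [7]. The effect of inexact inner solves on hypergradients is studied in [8].

For single-level problems, bounded evaluation errors are well studied [9, 10]. Limits on the tolerable error are known for convex functions [11, 12] and for second-order stationary points [13]. The last of these is the closest earlier work. We know of no such limit for BLP.

Let $\delta_f$ and $\delta_g$ bound the errors at the two levels. For $k>0$ put

$$
\alpha(k)=\min\{1,\ (\delta_f\sqrt k)^{1/2}+(\delta_g\sqrt k)^{1/3}\},\qquad \beta(k)=\min\{1,\ (\delta_g\sqrt k)^{1/3}\},
$$

and define two accuracy levels,

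$$
\mathcal E_{\rm lin}(n,m)=\alpha(n)+\alpha(m),\qquad \mathcal E_{\rm poly}(n,m)=\alpha(n)+\alpha(m)\,\beta(nm).
$$

Under Assumptions 1 and 2 below, with variance and initial gap of order one, we establish three regimes. Their boundaries hold up to constant and logarithmic factors.

| Target $\sqrt\epsilon$ | Number of evaluations | Result |
|---|---|---|
| above $\mathcal E_{\rm lin}$ | $\tilde O((n+m)/\epsilon^2)$ | Theorem 1(a) |
| between $\mathcal E_{\rm poly}$ and $\mathcal E_{\rm lin}$ | $\tilde O((n+m)/\epsilon^2+nm/\epsilon)$, and $\Omega(nm^{1-1/J})$ | Theorems 1(b) and 3 |
| below $\mathcal E_{\rm poly}$ | superpolynomial | Theorem 2 |

The lower bound in the middle row holds for every fixed $J$, for large enough $n$ and $m/n$, and for history-dependent errors. In that regime the problem is solvable in polynomially many evaluations, but only at nearly the cost of learning the whole Jacobian. Theorem 4 shows that history dependence cannot be dropped from this bound for randomized algorithms.

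Several ingredients come from earlier work. Theorem 2 adapts the hidden-direction arguments of [11, 12, 13], and the term $(\delta_f\sqrt n)^{1/2}$ is a single-level effect. Adjoint vectors are computed by finite differences in [3]. The product form of the error in (5) is the principle of adjoint error correction [14] and of doubly robust hypergradient estimation [15]. Treating values of a random quadratic as linear measurements is standard; see, for example, [16].

Section 2 gives the algorithm, Section 3 the lower bounds, and Section 4 the result for fixed errors.

### 1.1 Main Assumptions

Fix $L\ge2$ and $0<\mu\le1/2$. Constants $c,C$, and those hidden in $O(\cdot)$, depend only on $L$ and $\mu$.

**Assumption 1.**

- (a) For all $\xi,\zeta$, the maps $F(\cdot,\xi)$, $\nabla F(\cdot,\xi)$, $\nabla G(\cdot,\zeta)$ and $\nabla^2G(\cdot,\zeta)$ are $L$-Lipschitz. Each $g(x,\cdot)$ is $\mu$-strongly convex.
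- (b) The derivatives $\nabla F$, $\nabla_yG$, $\nabla^2_{yx}G$ and $\nabla^2_{yy}G$ are unbiased, with variance at most $\sigma^2$.
- (c) $\psi(0)-\inf\psi\le\Delta$ and $\|y^*(0)\|\le L$.

**Assumption 2.** An evaluation returns a number within $\delta_f$ of $F(w,\xi)$, or within $\delta_g$ of $G(w,\zeta)$. As in [1], one sample may be used at up to four points. The error may depend measurably on the instance, the current query and sample, and the history.

We call the errors *fixed* if they are a function of the point and the sample alone, chosen before the algorithm runs. Algorithms may be adaptive and randomized, know all the parameters, and may output any point. Our hard instances have $\sigma=0$ and bounded $y^*$, so they also satisfy Assumptions 1–4 of [1].

### 1.2 Review of Zeroth-order Approximations

Let $v$ be uniform on the unit sphere of $\mathbb R^k$, let $\bar v$ be uniform in the unit ball, and let $\phi$ be $C^1$ on that ball. We use three standard facts [17, 18].

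- **(S1)** $\mathbb E[k\phi(v)v]=\mathbb E\nabla\phi(\bar v)$, by the divergence theorem.
- **(S2)** If $\phi$ is odd and $\|\nabla\phi\|\le\ell$, then $\mathbb E\phi(v)^4\le C\ell^4/k^2$, by concentration on the sphere.
- **(S3)** If $|e|\le\eta$, where $e$ may depend on $v$, then $\|\mathbb E[kev]\|\le\eta\sqrt k$. This holds because $\mathbb E|\langle v,v'\rangle|\le k^{-1/2}$ for every unit vector $v'$.

A *$\rho$-probe* for a vector $\Phi\in\mathbb R^k$ is a random odd $C^1$ function $\phi$ on the unit ball with two properties. First, there is a random vector $\hat\Phi$ with

$$
\mathbb E\hat\Phi=\Phi,\qquad \mathbb E\|\hat\Phi-\Phi\|^2\le C\sigma^2,\qquad \sup_v\|\nabla\phi(v)-\hat\Phi\|\le C\rho.
$$

Second, $O(1)$ evaluations give a number $\tilde\phi(v)$ within $C\rho/\sqrt k$ of $\phi(v)$.

The next lemma solves monotone equations from probes.

**Lemma 1.** *Let $\mathcal K\subseteq\mathbb R^k$ be closed and convex, and let it contain $0$ and a point $p^*$ with $\|p^*\|\le R$. Suppose that for each $p\in\mathcal K$ we can draw $\rho$-probes for a vector $\Phi(p)$ satisfying*

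$$
\langle\Phi(p),p-p^*\rangle\ge\mu\|p-p^*\|^2,\qquad \|\Phi(p)\|\le L\|p-p^*\|.
$$

*Then a procedure $\mathrm{Solve}(\Phi,\mathcal K,\rho)$ returns $p\in\mathcal K$ with $\mathbb E\|p-p^*\|^2\le C\rho^2$, using $O(k(1+\sigma^2/\rho^2)\log(2+R/\rho))$ evaluations.*

*Proof.* See Section B.1 of the Supplement. ∎

### 1.3 Notation and Definitions

We write $d=n+m$, $\kappa=L/\mu$ and $h=\sqrt\epsilon$. Norms are Euclidean or operator norms, $\|\cdot\|_F$ is the Frobenius norm, and $\sigma_k(\cdot)$ is the $k$th largest singular value. The matrix $(A;A')$ stacks $A$ above $A'$. The Lipschitz constant of $\nabla\psi$ is at most $L_\psi=O(1)$. The notation $\tilde O$ hides powers of $\log(2+d+(1+\Delta)/\epsilon)$. Constants $c_J,C_J$ depend only on $J$. The cited facts (F1)–(F4) are stated in Section A.

## 2 A Zeroth-Order Bilevel Algorithm with Nearly Optimal Tolerance

Fix $w=(x,y)$. For $\|z\|\le\kappa$ and $\rho>0$, define

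$$
\Lambda_{\rho,z}(w')=F(w',\xi)-\frac{G(w'+\rho(0,z),\zeta)-G(w',\zeta)}{\rho}.
$$

This is a form of the penalty function of [1] in which the gap between the two lower-level points is a separate variable. For a matrix $T\in\mathbb R^{d\times k}$, we use the difference quotients

$$
\phi(v)=\frac{G(x,y+\sqrt h\,v,\zeta)-G(x,y-\sqrt h\,v,\zeta)}{2\sqrt h}, \tag{2}
$$

$$
\phi(v)=\frac{\Lambda_{\rho,z}(w+\rho Tv)-\Lambda_{\rho,z}(w-\rho Tv)}{2\rho}. \tag{3}
$$

**Lemma 2.** *If $\beta(m)^2\le h<1$, then (2) is an $h$-probe for $\nabla_yg(w)$. If $\alpha(k)\le\rho<1$ and $\|T\|\le C$, then (3) is a $\rho$-probe for $T^\top(\nabla_xf-B^\top z;\ \nabla_yf-Hz)$.*

*Proof.* See Section B.2 of the Supplement. ∎

These probes determine the adjoint vector $z^*=H^{-1}\nabla_yf$ only to accuracy $\alpha(m)$. To do better, we also estimate $W^*$.

**Algorithm 1: Jacobian estimation at $w$ with radius $b$.** Set $W_0=0$, $t_b=\lceil\kappa\log(1/b)\rceil$ and $S=\lceil Cnm\log m\rceil$. For $t=0,\dots,t_b-1$:

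1. For $i=1,\dots,S$, independently draw $\zeta$ and uniform unit vectors $u\in\mathbb R^n$, $v\in\mathbb R^m$. Let $\tilde\phi$ be the computed value of
$$
\phi(u,v)=\frac1{4b^2}\sum_{s,s'=\pm1}ss'\,G\big(w+sb\,(u,W_tu)+s'b\,(0,v),\ \zeta\big),
$$
and set $Z_{t,i}=nm\,\tilde\phi\,vu^\top$.
2. Set $W_{t+1}=W_t-\frac1{LS}\sum_iZ_{t,i}$. If $\|W_{t+1}\|>2\kappa+1$, stop and return $W=0$.

Return $W=W_{t_b}$.

**Lemma 3.** *There is a constant $b_0\in(0,1)$ such that the following holds. If $\sqrt{n/m}\le b\le b_0$ and $\beta(nm)\le b$, then Algorithm 1 uses $\tilde O(nm)$ evaluations, and for every vector $r$ fixed before it starts,*

$$
\mathbb E\|(W-W^*)^\top r\|^2\le Cb^2\|r\|^2.
$$

*Proof.* See Section B.3 of the Supplement. ∎

**Algorithm 2: Jacobian-corrected bilevel descent.** Set $a=\max\{h,\alpha(m)\}$, $b=h/a$, $x_0=0$ and $K=\lceil1+\Delta/\epsilon\rceil$. For $k=0,\dots,K-1$:

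1. Compute $y=\mathrm{Solve}(\nabla_yg(x_k,\cdot),\mathbb R^m,h)$ with the probes (2). Put $w=(x_k,y)$.
2. If $a=1$, set $z=0$. Otherwise compute $z=\mathrm{Solve}(z\mapsto Hz-\nabla_yf,\{\|z\|\le\kappa\},a)$, using the negative of (3) with $T=(0;I)$ and $\rho=a$.
3. If $b>b_0$, set $W=0$. Otherwise compute $W$ by Algorithm 1.
4. Let
$$
p^*=\nabla_xf-B^\top z+W^\top(\nabla_yf-Hz). \tag{4}
$$
Its norm is at most a known constant $C$. Compute $p_k=\mathrm{Solve}(p\mapsto p-p^*,\{\|p\|\le C\},h)$. The probe is $\langle p,v\rangle-\phi(v)$, where $\phi$ is (3) with $T=(I;W)$ and $\rho=h$.
5. Set $x_{k+1}=x_k-p_k/L_\psi$.

Return a uniformly random element $\hat x$ of $x_0,\dots,x_{K-1}$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $0<\epsilon<1$.*

- *(a) If $\mathcal E_{\rm lin}(n,m)\le\sqrt\epsilon$, Algorithm 2 returns an $O(\epsilon)$-stationary point after $\tilde O\big((1+\Delta/\epsilon)(1+\sigma^2/\epsilon)(n+m)\big)$ evaluations.*
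- *(b) If only $\mathcal E_{\rm poly}(n,m)\le\sqrt\epsilon$, the same holds with $\tilde O\big((1+\Delta/\epsilon)\,nm\big)$ further evaluations.*

*Proof.* In both cases $\alpha(n)\le h$ and $\beta(m)^2\le\alpha(m)\beta(nm)\le h$. Hence Lemmas 1 and 2 apply to Steps 1, 2 and 4. With $r=\nabla_yf-Hz=H(z^*-z)$, they give

$$
\mathbb E\|y-y^*(x_k)\|^2\le Ch^2,\qquad \mathbb E\|r\|^2\le Ca^2,\qquad \mathbb E\|p_k-p^*\|^2\le Ch^2.
$$

The middle bound is immediate when $a=1$. Since $-B^\top z=W^{*\top}(\nabla_yf-r)$, equations (1) and (4) yield

$$
p^*-\bar\nabla(w)=(W-W^*)^\top r. \tag{5}
$$

If $b>b_0$, then $\|W-W^*\|\le\kappa\le Cb$. Otherwise $a=\alpha(m)>h\ge\alpha(n)$. In that case $m>n$, and

$$
\beta(nm)\le b,\qquad b\ge\alpha(n)/\alpha(m)\ge(n/m)^{1/4},
$$

so Lemma 3 applies conditionally on Steps 1 and 2. Either way, (5) has mean square at most $Ca^2b^2=Ch^2$. Together with (F1), this gives $\mathbb E\|p_k-\nabla\psi(x_k)\|^2\le C\epsilon$.

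Smoothness of $\psi$ implies

$$
\psi(x_{k+1})\le\psi(x_k)-\frac{\|\nabla\psi(x_k)\|^2-\|p_k-\nabla\psi(x_k)\|^2}{2L_\psi}. \tag{6}
$$

Summing over $k$ gives $\mathbb E\|\nabla\psi(\hat x)\|^2\le2L_\psi\Delta/K+C\epsilon=O(\epsilon)$.

Finally, $\|x_k\|\le CK$, so $\|y^*(x_k)\|\le CK$. Steps 1, 2 and 4 therefore cost $\tilde O(d(1+\sigma^2/\epsilon))$ evaluations per iteration. Step 3 costs $\tilde O(nm)$. In case (a) we have $b=1$, so it costs nothing. ∎

## 3 Lower Bounds

We begin with a family of deterministic instances used in both lower bounds. In this section the lower-level variable is written $(y,s)\in\mathbb R^{m-1}\times\mathbb R$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[4,\infty)$. In any dimension put $\tau_a(v)=\chi(\|v\|^2/a^2)\,v$. Then $\tau_a(v)=v$ for $\|v\|\le a$, and $\|\tau_a\|\le2a$ everywhere. For $1\le j\le3$ and any matrix $A$, scaling gives the dimension-free bounds

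$$
\|D^j\tau_a\|\le Ca^{1-j},\qquad \big\|\nabla^j_{(u,v)}\,a\langle\tau_a(u),A\tau_a(v)\rangle\big\|\le C\|A\|a^{3-j}. \tag{7}
$$

Let $q$ be the Huber function, defined by $q(0)=0$ and $\nabla q(x)=x/\max\{1,\|x\|\}$. Put $g_0=\frac12(\|y\|^2+s^2)$.

For $0<b\le1$, call a smooth function $\Gamma(x,y)$ a *$b$-coupling* if $\|\nabla^j\Gamma\|\le b^{3-j}/4$ for $j=1,2,3$, and $\Gamma$ equals a quadratic form where $\|x\|,\|y\|\le b$. Its *response matrix* is

$$
W_\Gamma=(I-\nabla^2_{yy}\Gamma(0))^{-1}\nabla^2_{yx}\Gamma(0).
$$

Given $0<a\le1$ and $\|\omega\|\le2$, we place $\omega$ in either the upper or the lower level:

$$
\begin{aligned}
\text{(U)}\quad&f=q(x)-c_0a\langle\omega,\tau_a(y)\rangle,&&g=g_0-\Gamma(x,y);\\
\text{(L)}\quad&f=q(x)-s,&&g=g_0-\Gamma(x,y)-c_0a\langle\omega,\tau_a(y)\rangle\,\tau_a(s).
\end{aligned}
$$

Here $c_0\le1/24$ is a sufficiently small absolute constant. For a unit vector $\theta\in\mathbb R^n$, let (U$_0$) and (L$_0$) be the same instances with $\Gamma=0$ and with $\langle\omega,\tau_a(y)\rangle$ replaced by $\langle\theta,\tau_a(x)\rangle$.

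**Lemma 4.** *All four instances satisfy Assumption 1 with $\sigma=0$ and $\Delta=a^2$, and have bounded lower-level solutions. For all $x$,*

$$
\|\nabla\psi(x)\|\ge\min\{\|x-x^*\|,\ \|x^*\|\}.
$$

*Here $x^*=c_0a\theta$ for (U$_0$) and (L$_0$). For (U) and (L), $x^*=\nu c_0aW_\Gamma^\top\omega$ with $1\le\nu\le1.01$.*

*Proof.* See Section C.1 of the Supplement. ∎

### 3.1 Polynomial Budgets

To obtain the product $\alpha(m)\beta(nm)$, we hide one perturbation in the adjoint vector and another in the Jacobian, and align them.

**Theorem 2.** *Let $N\ge1$, $\ell=\log(16N)$, $\bar n=\max\{1,n/\ell\}$ and $\bar m=\max\{1,m/\ell\}$. For every algorithm making at most $N$ evaluations, there is an instance satisfying Assumptions 1 and 2, with $\sigma=0$, $\Delta\le1$ and fixed errors, on which*

$$
\mathbb E\|\nabla\psi(\hat x)\|^2\ge c\,\mathcal E_{\rm poly}(\bar n,\bar m)^2\ge c\,\ell^{-7/6}\,\mathcal E_{\rm poly}(n,m)^2.
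$$

*Proof.* The second inequality follows from $\alpha(k/\ell)\ge\ell^{-1/4}\alpha(k)$ and $\beta(k/\ell^2)\ge\ell^{-1/3}\beta(k)$. For the first, it suffices to treat each nonzero summand of $\mathcal E_{\rm poly}(\bar n,\bar m)$ separately.

Consider the product term. It is at most $\alpha(\bar n)$ when $m=1$, so assume $m\ge2$. Draw independent uniform unit vectors $\theta$ and $\omega$, and set

$$
b=\beta(\bar n\bar m),\qquad \Gamma(x,y)=c_0b\,\langle\theta,\tau_b(x)\rangle\langle\omega,\tau_b(y)\rangle.
$$

By (7), $\Gamma$ is a $b$-coupling. Its response matrix is $c_0b\,\omega\theta^\top$, so $x^*=\nu c_0^2ab\,\theta$. Use (U) with $a=\min\{1,(\delta_f\sqrt{\bar m})^{1/2}\}$, or (L) with $a=\beta(\bar m)$, whichever has the larger $a$. Then $a\ge\alpha(\bar m)/2$.

At each level, the oracle omits the terms containing $\theta$ or $\omega$ wherever their sum is within the tolerance, and is exact elsewhere. These errors are fixed.

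Compare with the run in which these terms are always omitted. Its queries and output are independent of $(\theta,\omega)$. A uniform unit vector $v\in\mathbb R^k$ satisfies $\Pr(|v_1|>t)\le2e^{-kt^2/2}$. Hence, with probability at least $1-4Ne^{-\ell}=3/4$, every query of that run satisfies

$$
|\langle\theta,x\rangle|\le2\|x\|/\sqrt{\bar n},\qquad |\langle\omega,y\rangle|\le2\|y\|/\sqrt{\bar m}.
$$

At such a point, $|\Gamma|\le16c_0b^3/\sqrt{\bar n\bar m}\le16c_0\delta_g$. The other omitted term is at most $4c_0\delta_f$ in (U), and at most $8c_0\delta_g$ in (L). So the two runs coincide.

By symmetry, the comparison run has $\langle\hat x,\theta\rangle\le0$ with probability at least $1/2$. Thus, with probability at least $1/4$, the actual output satisfies $\|\hat x-x^*\|\ge\|x^*\|$. Lemma 4 then gives $\|\nabla\psi(\hat x)\|\ge c_0^2ab$. Averaging over $(\theta,\omega)$ yields a single hard instance.

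For the term $\alpha(\bar n)$, apply the same argument to (U$_0$) or (L$_0$), with $\bar n$ in place of $\bar m$ in the choice of $a$. ∎

We next specialize to equal errors at the two levels.

**Corollary 1.** *Let $\delta_f=\delta_g=\delta$, $\Delta=\sigma=1$ and $0<\epsilon\le c$. Put*

$$
\delta^\star=\min\left\{\frac{\epsilon^{3/2}}{\sqrt n},\ \max\left\{\frac{\epsilon^{3/4}}{n^{1/4}\sqrt m},\ \frac{\epsilon^{3/2}}{\sqrt m}\right\}\right\}.
$$

*If $\delta\le c\delta^\star$, then $\tilde O((n+m)/\epsilon^2+nm/\epsilon)$ evaluations suffice for $\epsilon$-stationarity. If $\delta\ge C\delta^\star\log(16N)$, then $N$ evaluations do not.*

*Proof.* Here $\beta\le\alpha\le2\beta$, and

$$
\beta(m)\beta(nm)=\min\{1,\ (\delta\sqrt m)^{1/3},\ (\delta^2m\sqrt n)^{1/3}\}.
$$

The first claim follows from Theorem 1, after rescaling $\epsilon$ by a constant. For the second, note that $\mathcal E_{\rm poly}(\bar n,\bar m)$ at error $\delta$ is at least $\mathcal E_{\rm poly}(n,m)$ at error $\delta/\ell$, and apply Theorem 2. ∎

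In particular, the lower-level dimension does not affect $\delta^\star$ while $m\le\sqrt n\,\epsilon^{-3/2}$. Also, when $n\le1/\epsilon$, the budget of [1] suffices for the full tolerance, up to logarithms.

### 3.2 Budgets Below $nm$

We now show that the Jacobian step cannot be made much cheaper. The instance hides $\theta$ behind a product of $J$ random matrices. Few evaluations reveal only a small part of each factor, and the product of these parts has rapidly decaying singular values.

**The instance.** Fix an integer $J\ge1$, and assume $n\ge C_J$ and $m\ge C_Jn$. Split $y$ into blocks $y_1,\dots,y_J$ of size $M=\lfloor(m-1)/J\rfloor$, leaving any remaining coordinates unused. Write $y_0=x$.

Let $A_1\in\mathbb R^{M\times n}$ and $A_2,\dots,A_J\in\mathbb R^{M\times M}$ have independent $\mathcal N(0,1/M)$ entries. Independently draw $\theta\sim\mathcal N(0,I_n/n)$. For a small $\rho>0$ depending only on $J$, set

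$$
P=A_J\cdots A_1,\qquad \Gamma(x,y)=\rho\sum_{i=1}^J\langle\tau_1(y_i),A_i\tau_1(y_{i-1})\rangle.
$$

Let $\omega$ equal $P\theta$ in block $J$ and zero elsewhere. We use (U) or (L), and put $\lambda=c_0a\rho^J$.

**Lemma 5.** *On an event $\mathcal G$ of probability at least $0.9$, $\Gamma$ is a $1$-coupling, $\|\omega\|\le2$, $0.99\le\|\theta\|\le1.01$, and $\|x^*-\lambda\theta\|\le\lambda/10$.*

*Proof.* See Section C.2 of the Supplement. ∎

**The oracle.** We let every query return both objective values, and assume that exactly $N$ queries are made. At the $t$th query, let $u_t$ be block $J$ of $\tau_a(y)/(2a)$, so that $\|u_t\|\le1$. The true values depend on the random data only through the $J$ summands of $\Gamma$ and the number $\langle u_t,P\theta\rangle$.

Starting from $V_0=\{0\}\subset\mathbb R^n$, and with a threshold $\gamma>0$, the oracle acts as follows.

1. It reveals the $J$ summands of $\Gamma$. Each is the inner product of one $A_i$ with a known matrix. Let $\hat A_{i,t}$ be the Frobenius projection of $A_i$ onto the span of these matrices over the first $t$ queries. Put $\hat P_t=\hat A_{J,t}\cdots\hat A_{1,t}$ and $z_t=\hat P_t^\top u_t$.
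2. If $\operatorname{dist}(z_t,V_{t-1})>\gamma$, the query is *informative*. The oracle then reveals $\langle z_t,\theta\rangle$ and sets $V_t=V_{t-1}+\mathbb Rz_t$. Otherwise $V_t=V_{t-1}$.
3. It answers with $\langle u_t,P\theta\rangle$ replaced by $\langle z_t,\Pi_t\theta\rangle$, where $\Pi_t$ is the orthogonal projection onto $V_t$.

Let $\mathcal F_t$ be generated by the algorithm's random seed and the numbers revealed up to query $t$. All answers up to that query are $\mathcal F_t$-measurable.

Each revealed number is a linear functional of just one of $A_1,\dots,A_J,\theta$, and the functional is determined by the seed and the earlier numbers. By induction and Gaussian conditioning, these objects remain independent Gaussians given $\mathcal F_t$:

- $A_i$ has mean $\hat A_{i,t}$ and, as a vector, covariance at most $I/M$.
- $\theta$ has mean $\Pi_t\theta$ and covariance $(I-\Pi_t)/n$.

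Each query adds to $\hat A_{i,t}$ an orthogonal increment of mean square at most $1/M$. Consequently

$$
\hat P_t=\mathbb E[P\mid\mathcal F_t],\qquad \mathbb E\|\hat A_{i,N}\|_F^2\le N/M. \tag{8}
$$

The unrevealed part of $P$ has little effect on any one query.

**Lemma 6.** *Let $t\le N$ be a stopping time, let $v\in\mathbb R^n$ be a unit vector depending at most on $\theta$, and let $2\le k\le M$. Then*

$$
\big(\mathbb E|u_t^\top(P-\hat P_t)v|^k\big)^{1/k}\le C_J\sqrt{k/M},
$$

*where $C_J$ does not depend on $\gamma$.*

*Proof.* See Section C.3 of the Supplement. ∎

The main step is to bound the number of informative queries.

**Lemma 7.** *One can choose $\gamma=C_J\sqrt{n/M}$ so that the following holds. If $N\le c_Jnm(n/m)^{1/J}$, then $\dim V_N<n/2$ with probability at least $0.9$.*

*Proof.* Let $r=\lfloor n/2\rfloor$. For $k\le r$, let $t_k$ be the time of the $k$th informative query, or $N$ if there is none. Let $Y$ and $Z$ be the matrices with rows $u_{t_k}^\top$ and $z_{t_k}^\top$. Then

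$$
Z=Y\hat A_{J,N}\cdots\hat A_{1,N}+R,
$$

where, by (8), row $k$ of $R$ is

$$
u_{t_k}^\top(\hat P_{t_k}-\hat P_N)=-\mathbb E\big[u_{t_k}^\top(P-\hat P_{t_k})\,\big|\,\mathcal F_N\big].
$$

Apply Jensen's inequality and the second-moment case of Lemma 6 to each entry. This gives $\mathbb E\|R\|_F^2\le C_Jrn/M$. By (8) and Markov's inequality, there is a constant $K_J$, independent of $\gamma$, such that with probability at least $0.9$,

$$
\|R\|_F^2\le K_J^2\,rn/M,\qquad \|\hat A_{i,N}\|_F^2\le K_J^2N/M\le r(n/M)^{1/J}\quad(1\le i\le J).
$$

The last inequality holds when $c_J$ is small enough. Also $\|Y\|_F^2\le r$.

Work on this event. For $k\le r$ put $l=\lceil k/(J+2)\rceil$, so that $(J+2)(l-1)+1\le k$. By (F4) and the bound $\sigma_l(X)\le\|X\|_F/\sqrt l$,

$$
\sigma_k(Z)\le\sigma_l(Y)\prod_{i=1}^J\sigma_l(\hat A_{i,N})+\sigma_l(R)\le(1+K_J)\Big(\frac{(J+2)r}{k}\Big)^{\frac{J+1}2}\sqrt{\frac nM}.
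$$

Multiplying over $k$ and using $r^r/r!\le e^r$, we obtain

$$
\det(ZZ^\top)^{1/(2r)}\le(1+K_J)\big(e(J+2)\big)^{\frac{J+1}2}\sqrt{n/M}.
$$

Take $\gamma$ equal to the right-hand side. If there were $r$ informative queries, each row of $Z$ would lie at distance more than $\gamma$ from the span of the earlier rows. This would give $\det(ZZ^\top)^{1/2}>\gamma^r$, a contradiction. ∎

We can now prove the main lower bound.

**Theorem 3.** *For every integer $J\ge1$ there are $c_J,C_J>0$ with the following property. Let $n\ge C_J$, $m\ge C_Jn$ and $0<\sqrt\epsilon\le c_J\,\alpha(m/\log m)$. For every randomized algorithm making*

$$
N\le c_J\,nm\,(n/m)^{1/J}
$$

*evaluations, there is an instance satisfying Assumptions 1 and 2, with $\sigma=0$, $\Delta\le\min\{1,C_J\epsilon\}$ and history-dependent errors, on which the output is not $\epsilon$-stationary. If the algorithm is deterministic, the errors can be taken fixed.*

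*Proof.* Choose $a$ so that $\lambda=4\sqrt\epsilon$. By taking $c_J$ small, we can make $a$ any desired small multiple of $\alpha(m/\log m)\le1$, or less. Lemma 4 then gives the bound on $\Delta$. Take $\gamma$ from Lemma 7.

We first check that the answers are within tolerance. The replacement in Step 3 has error

$$
\langle u_t,P\theta\rangle-\langle z_t,\Pi_t\theta\rangle=u_t^\top(P-\hat P_t)\theta+\langle(I-\Pi_t)z_t,\theta\rangle. \tag{9}
$$

Since $\|(I-\Pi_t)z_t\|\le\gamma$, the last term is conditionally a centered Gaussian of variance at most $\gamma^2/n\le C_J/M$. For the first term, use Lemma 6 with $v=\theta/\|\theta\|$. Apply Markov's inequality to both terms with the moment $k=\lceil4\log m\rceil\le M$, and take a union bound over $t\le N\le m^2$. With probability at least $0.9$, every quantity in (9) is at most $C_J(1+\|\theta\|)\sqrt{\log m/m}$ in absolute value.

On this event and $\mathcal G$:

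- In (U), $g$ is answered exactly, and the error in $f$ is at most $C_Ja^2\sqrt{\log m/m}$.
- In (L), $f$ is answered exactly, and the error in $g$ is at most $C_Ja^3\sqrt{\log m/m}$.

Choose (U) if the $\delta_f$ summand in $\alpha(m/\log m)$ is the larger one, and (L) otherwise. For small enough $c_J$, all answers are then within tolerance.

Next, the output $\hat x$ is $\mathcal F_N$-measurable. When $\dim V_N<n/2$, the variable $n\|(I-\Pi_N)(\theta-\hat x/\lambda)\|^2$ is conditionally noncentral chi-squared with more than $n/2$ degrees of freedom. It stochastically dominates the central one. For large $n$, it is therefore at least $n/4$ with conditional probability at least $0.9$.

Combine these events with those of Lemmas 5 and 7. With probability at least $0.6$, the instance is valid, all answers are within tolerance, and $\|\hat x-\lambda\theta\|\ge\lambda/2$. Lemmas 4 and 5 then give $\|\nabla\psi(\hat x)\|\ge0.4\lambda$.

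To enforce Assumption 2 on every run, let the oracle return the true value whenever its answer would exceed the tolerance. This changes nothing on the event above. The resulting oracle depends only on the instance and the query points so far. By averaging, some fixed realization in $\mathcal G$ has

$$
\mathbb E\|\nabla\psi(\hat x)\|^2\ge0.6\,(0.4\lambda)^2>\epsilon.
$$

A deterministic algorithm may be assumed never to repeat a query. The errors in its single run, extended by zero, are then fixed errors. ∎

For $\sigma=0$ and $\Delta=O(\epsilon)$, Theorem 1(b) uses $\tilde O(nm)$ evaluations. In the middle regime, Theorem 3 is therefore tight for this class, up to logarithms and the factor $(m/n)^{1/J}$.

For an example, fix $J$ and a small enough $\epsilon$. Take $\delta_g=0$, $\delta_f=c\epsilon/\sqrt n$ and $n=\lfloor m/\log^2m\rfloor$. As $m\to\infty$, the complexity is $\tilde\Theta((n+m)^2)$, whereas it is at most linear in $n+m$ with exact evaluations.

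## 4 Linear Complexity for Fixed Upper-Level Errors

In instance (U), the lower level is deterministic and is answered exactly. We show that in this setting a randomized algorithm escapes Theorem 3 if the errors are fixed. Three Jacobian–vector products suffice, because of the following averaging inequality.

**Lemma 8.** *Let $\varphi:\mathbb R^n\to\mathbb R$ be smooth and bounded, with bounded derivatives. Let $U$ be an $n\times3$ standard Gaussian matrix, and let $u$ be uniform on the unit sphere of $\mathbb R^3$. Then*

$$
\mathbb E_U\big\|\mathbb E_u\nabla\varphi(Uu)\big\|^2\le\|\varphi\|_\infty^2.
$$

*Proof.* The left side equals $\mathbb E\langle\nabla\varphi(Uu),\nabla\varphi(Uu')\rangle$, where $u'$ is an independent copy of $u$. Given $t=\langle u,u'\rangle$, the vectors $X=Uu$ and $X_t=Uu'$ are standard Gaussians with cross-covariance $tI$.

Let $Q(t)=\mathbb E[\varphi(X)\varphi(X_t)]$. Gaussian integration by parts (Price's formula [19]) gives $Q'(t)=\mathbb E\langle\nabla\varphi(X),\nabla\varphi(X_t)\rangle$. By Archimedes' theorem, $t$ is uniform on $[-1,1]$. The left side is therefore $(Q(1)-Q(-1))/2\le\|\varphi\|_\infty^2$. ∎

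**Theorem 4.** *Let Assumptions 1 and 2 hold with $G=g$, $\delta_g=0$ and fixed errors. If $0<\epsilon<1$ and $\delta_f\le\epsilon/\sqrt n$, then a randomized algorithm finds an $O(\epsilon)$-stationary point with $\tilde O\big((1+\Delta/\epsilon)(n/\epsilon+m)\big)$ evaluations.*

*Proof.* By (6), it suffices to estimate $\nabla\psi(x)$ with mean squared error $O(h^2)$ using $\tilde O(n/\epsilon+m)$ evaluations. Projecting the estimate onto a fixed ball that contains $\nabla\psi(x)$ keeps $\|x_k\|\le CK$, as before.

Coordinate differences of $g$ give gradients and Hessian–vector products to any accuracy with $O(d)$ evaluations. Gradient descent therefore finds $y$ with $\|y-y^*(x)\|\le h$ at cost $\tilde O(d)$. Put $w=(x,y)$ and $T=(I;W^*)$, so that $\bar\nabla(w)=T^\top\nabla f(w)$. At the same cost, we can apply $T$ or $T^\top$ to a vector, with error at most $h/d$ times the norm of that vector. We first treat these products as exact.

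Draw $U$ as in Lemma 8 and compute $TU$. Let $\eta=h/\sqrt d$ and $S=\lceil n/\epsilon+d\rceil$. For $i\le S$, independently draw $\xi_i$, a uniform unit vector $u_i\in\mathbb R^3$, and $v_i\sim\mathcal N(0,I_d)$. Writing $\tilde F=F+e$ for the computed values, set

$$
w_i=w+\frac h{\sqrt n}TUu_i,\qquad D_i=\frac{\tilde F(w_i+\eta v_i,\xi_i)-\tilde F(w_i-\eta v_i,\xi_i)}{2\eta}\,v_i,\qquad p=T^\top\frac1S\sum_iD_i.
$$

Because the errors are fixed, the $D_i$ are i.i.d. given $U$.

*Variance.* The exact difference quotient is odd and $L$-Lipschitz in $v_i$. By Gaussian concentration, its fourth moment is $O(1)$. Its error is at most $\delta_f/\eta\le h\sqrt{d/n}$. Since $\mathbb E\|T^\top v_i\|^4\le Cn^2$, we get

$$
\mathbb E[\|T^\top D_i\|^2\mid w_i]\le C(n+h^2d).
$$

The conditional variance of $p$ is thus $O(h^2)$.

*Mean.* Let $\bar e(w')=\mathbb E_{v,\xi}\,e(w'+\eta v,\xi)$. This function is smooth with bounded derivatives, $|\bar e|\le\delta_f$, and $\|\nabla^2\bar e\|\le2\delta_f/\eta^2\le2d$. Gaussian smoothing gives

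$$
\mathbb E[D_i\mid w_i]=\nabla f(w)+O(h+\|w_i-w\|)+\nabla\bar e(w_i),
$$

and $\mathbb E\|w_i-w\|^2\le Ch^2$. Apply Lemma 8 to $\varphi(x')=\bar e(w+hTx'/\sqrt n)$. It yields

$$
\mathbb E\big\|\mathbb E[T^\top\nabla\bar e(w_i)\mid U]\big\|^2\le n\delta_f^2/h^2\le h^2.
$$

Hence $\mathbb E\|p-\bar\nabla(w)\|^2\le Ch^2$.

*Inexact products.* The error in $TU$ moves each $w_i$ by $O(h^2/d)$ in root mean square. By the Hessian bound on $\bar e$, this changes the conditional mean by $O(h)$ in root mean square. The variance bound holds for any $w_i$. Since $\mathbb E\|D_i\|^2\le Cd^2$, the error in applying $T^\top$ is also $O(h)$ in root mean square. Fact (F1) completes the proof. ∎

By Theorem 2, the tolerance $\epsilon/\sqrt n$ is optimal for small $\epsilon$ and polynomial budgets, up to logarithms.

## 5 Conclusion

With bounded, history-dependent evaluation errors, zeroth-order BLP has two accuracy thresholds, each determined up to logarithms when $n$ and $m/n$ are large. The linear dependence on dimension proved in [1] extends down to $\mathcal E_{\rm lin}$. Going further requires nearly $nm$ evaluations, and no polynomial budget goes below $\mathcal E_{\rm poly}$.

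Two questions remain open. Theorem 3 does not show that the factor $1+\Delta/\epsilon$ multiplying $nm$ in Theorem 1(b) is necessary. We also do not know whether Theorem 4 extends to fixed errors in the lower level.

## Appendix (Supplement)

### A General Auxiliary Results

**(F1)** [20, Lemma 2.2] Under Assumption 1(a), $y^*$ and $\nabla\psi$ are $C$-Lipschitz, and $\|\bar\nabla(x,y)-\nabla\psi(x)\|\le C\|y-y^*(x)\|$.

**(F2)** [21, Corollary 1.3] Let $X_i$ be $m\times n$ martingale differences with $\|X_i\|\le R$. Suppose that $\sum_i\mathbb E_{i-1}X_iX_i^\top$ and $\sum_i\mathbb E_{i-1}X_i^\top X_i$ have norm at most $V$ almost surely. Then

$$
\Pr\Big(\Big\|\sum_iX_i\Big\|\ge t\Big)\le(n+m)\exp\Big(-\frac{t^2}{2V+2Rt/3}\Big).
$$

**(F3)** [22, Theorem II.13] Let $A$ be an $M\times k$ matrix with independent $\mathcal N(0,1/M)$ entries, where $k\le M$. With probability at least $1-2e^{-Mt^2/2}$, all its singular values are within $\sqrt{k/M}+t$ of $1$. Integrating the upper tail gives $\mathbb E\|A\|^j\le C^j$ for $1\le j\le M$.

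**(F4)** [23, Theorem 3.3.16] Singular values satisfy $\sigma_{i+j-1}(X+Y)\le\sigma_i(X)+\sigma_j(Y)$ and $\sigma_{i+j-1}(XY)\le\sigma_i(X)\sigma_j(Y)$. Rectangular matrices are covered by padding with zeros.

### B Sections 1 and 2 Auxiliary Results

#### B.1 Proof of Lemma 1

Start at $p_0=0$. At step $t$, draw a fresh probe $\phi$ for $\Phi(p_t)$ and an independent uniform unit vector $v$. Set $D_t=k\tilde\phi(v)v$, and let $p_{t+1}$ be the projection of $p_t-\gamma D_t$ onto $\mathcal K$, where $\gamma=c/(k(1+\sigma^2/\rho^2))$.

Conditionally on the past, (S1)–(S3) give

$$
\|\mathbb ED_t-\Phi(p_t)\|\le C\rho,\qquad \mathbb E\|D_t\|^2\le Ck(\|\Phi(p_t)\|^2+\sigma^2+\rho^2).
$$

Put $e_t=\|p_t-p^*\|$. For small enough $c$,

$$
\mathbb E[e_{t+1}^2\mid\text{past}]\le(1-2\gamma\mu)e_t^2+C\gamma\rho e_t+C\gamma^2k(e_t^2+\sigma^2+\rho^2)\le(1-\gamma\mu)e_t^2+C\gamma\rho^2.
$$

Iterating for $O(\gamma^{-1}\log(2+R/\rho))$ steps proves the lemma. ∎

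#### B.2 Proof of Lemma 2

Both functions are odd. The gradient of (2) is the average of $\nabla_yG(x,y\pm\sqrt h\,v,\zeta)$. Since the Hessian is Lipschitz, this average is within $Lh/2$ of $\hat\Phi=\nabla_yG(w,\zeta)$. The evaluation error is at most $\delta_g/\sqrt h\le h/\sqrt m$.

For (3), if $\|w'-w\|\le C\rho$, then

$$
\nabla\Lambda_{\rho,z}(w')=\nabla F(w,\xi)-\nabla^2G(w,\zeta)\,(0;z)+O(\rho).
$$

Take $\hat\Phi=T^\top\big(\nabla F(w,\xi)-\nabla^2G(w,\zeta)(0;z)\big)$. By Assumption 1(b), it has the required mean and variance. The evaluation error is at most $\delta_f/\rho+2\delta_g/\rho^2\le3\rho/\sqrt k$. ∎

#### B.3 Proof of Lemma 3

Until the algorithm stops, $\|W_t\|\le2\kappa+1$. Consider one $Z=Z_{t,i}$, conditionally on the past.

Applying (S1) in $u$ and in $v$ gives

$$
\mathbb E[nm\,\phi\,vu^\top]=\mathbb E\nabla^2_{vu}\phi(\bar u,\bar v)=B+HW_t+O(b)
$$

in operator norm. The evaluation error in $\phi$ is at most $\delta_g/b^2\le b/\sqrt{nm}$. For unit vectors $u',v'$, we have $\mathbb E|\langle u,u'\rangle\langle v,v'\rangle|\le(nm)^{-1/2}$. The error therefore changes $\mathbb EZ$ by at most $b$ in operator norm. Hence

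$$
\|\mathbb EZ-(B+HW_t)\|\le C_1b.
$$

Choose $b_0<1$ with $C_1b_0\le\mu/2$.

For fixed $u$ and $\zeta$, the function $\phi$ is odd and $C$-Lipschitz in $v$. So $|\tilde\phi|\le C$, and (S2) gives $\mathbb E\tilde\phi^4\le C/m^2$. By Cauchy–Schwarz, for unit $u',v'$,

$$
\|Z\|\le Cnm,\qquad \mathbb E\|Zu'\|^2\le Cnm,\qquad \mathbb E\|Z^\top v'\|^2\le Cn^2. \tag{10}
$$

Let $E_t=S^{-1}\sum_iZ_{t,i}-(B+HW_t)$, with $E_t=0$ for iterations that are not executed. Let $Q=I-H/L$, so that $\|Q\|\le1-1/\kappa$. For every computed iterate,

$$
W_t-W^*=-Q^tW^*-\frac1L\sum_{j<t}Q^{t-1-j}E_j. \tag{11}
$$

If all $\|E_j\|\le\mu$, then (11) gives $\|W_t\|\le2\kappa+1$, and the algorithm does not stop early. By (10), (F2) and $n\le m$,

$$
\Pr(\|E_j\|>\mu)\le(n+m)e^{-cS/(nm)}.
$$

Since $t_b\le C\log m$, a large enough constant in $S$ makes the probability of an early stop at most $1/m\le b^2$. An early stop therefore contributes at most $\kappa^2b^2\|r\|^2$ to the mean squared error.

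For any fixed $r'$, the bias bound, (10) and the orthogonality of martingale differences give

$$
\mathbb E\|E_j^\top r'\|^2\le C(b^2+n^2/S)\|r'\|^2\le Cb^2\|r'\|^2.
$$

Transpose (11) at $t=t_b$ and apply it to $r$. Use the last bound with $r'=Q^{t_b-1-j}r$, together with Minkowski's inequality. Since $\|Q^{t_b}\|\le b$ and $\sum_j\|Q\|^j\le\kappa$, the runs without an early stop also contribute $O(b^2\|r\|^2)$.

The number of evaluations is at most $4St_b=\tilde O(nm)$. ∎

### C Section 3 Auxiliary Results

#### C.1 Proof of Lemma 4

For small $c_0$, (7) shows that $f$ and $\nabla f$ are $2$-Lipschitz, and that the first three derivatives of $g-g_0$ have norm at most $1/2$. This gives Assumption 1(a). The optimality condition then bounds $\|(y^*,s^*)\|$ by $1/2$, and the solution at $x=0$ is zero.

Take $b=1$ for (U$_0$) and (L$_0$). We claim that in all four cases

$$
\|\nabla\psi-\nabla q\|\le ab/4\ \text{ everywhere},\qquad \nabla\psi(x)=x-x^*\ \text{ for }\|x\|\le ab. \tag{12}
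$$

In (L$_0$), the number $c_0a\langle\theta,\tau_a(x)\rangle$ lies in $[-a,a]$, so it equals $s^*(x)$. Thus both (U$_0$) and (L$_0$) have $\psi=q-c_0a\langle\theta,\tau_a(\cdot)\rangle$, and (12) follows from (7).

In (U) and (L), implicit differentiation shows that $(y^*,s^*)$ is $(b/2)$-Lipschitz. In (U), we have $q-\psi=c_0a\langle\omega,\tau_a(y^*)\rangle$. In (L), optimality in $s$ gives

$$
q-\psi=s^*=c_0a\langle\omega,\tau_a(y^*)\rangle\,\tau_a'(s^*).
$$

By (7), both right-hand sides are $Cc_0a$-Lipschitz functions of $(y^*,s^*)$. This proves the first part of (12).

If $\|x\|\le ab$, then $\|(y^*,s^*)\|\le\min\{a,b\}$, so the optimality conditions are linear. In (U), they give $y^*=W_\Gamma x$, and we take $\nu=1$. In (L), with $H_0=I-\nabla^2_{yy}\Gamma(0)$, they read

$$
y^*=W_\Gamma x+c_0as^*H_0^{-1}\omega,\qquad s^*=c_0a\langle\omega,y^*\rangle.
$$

Hence $s^*=\nu c_0a\langle\omega,W_\Gamma x\rangle$, where $\nu=(1-c_0^2a^2\omega^\top H_0^{-1}\omega)^{-1}\in[1,1.01]$. This proves the second part of (12).

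By (12), $\|x^*\|\le ab/4$, while $\|\nabla\psi(x)\|\ge3ab/4$ whenever $\|x\|>ab$. This gives the stated gradient bound. Finally,

$$
\psi(0)-\psi(x)\le ab\|x\|/4-q(x)\le a^2b^2/32\le a^2.\qquad∎
$$

#### C.2 Proof of Lemma 5

Let $\mathcal G$ be the event that all $\|A_i\|\le3$, that $\|P^\top P-I\|\le0.01$, and that $0.99\le\|\theta\|\le1.01$. Apply (F3) to $\theta$ and to each $A_i$. Apply it also to $A_i$ restricted to the $n$-dimensional range of $A_{i-1}\cdots A_1$, which is independent of $A_i$. When $n$ and $m/n$ are large enough in terms of $J$, this gives $\Pr(\mathcal G)\ge0.9$.

On $\mathcal G$, we have $\|\omega\|\le2$, and (7) shows that $\Gamma$ is a $1$-coupling for small $\rho$.

Write $\nabla^2_{yy}\Gamma(0)=\rho\mathcal A$. The matrix $\mathcal A$ is symmetric and block tridiagonal, with zero diagonal and with $A_i$ in position $(i,i-1)$. So $\|\mathcal A\|\le6$, and

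$$
W_\Gamma=\sum_{k\ge0}\rho^{k+1}\mathcal A^k\,(A_1;0;\dots;0).
$$

In block $J$, the terms with $k<J-1$ vanish, and the term $k=J-1$ equals $\rho^JP$. This block is therefore $\rho^J(P+E)$, where

$$
\|E\|\le\frac{3\cdot6^J\rho}{1-6\rho}\le0.01
$$

for small $\rho$. By Lemma 4, $x^*=\nu\lambda(P+E)^\top P\theta$, which is within $\lambda/10$ of $\lambda\theta$. ∎

#### C.3 Proof of Lemma 6

The conditional description of $A_1,\dots,A_J,\theta$ extends to stopping times, by splitting according to the value of $t$. Omitting the index $t$, write

$$
P-\hat P=\sum_{i=1}^JA_J\cdots A_{i+1}(A_i-\hat A_i)\hat A_{i-1}\cdots\hat A_1.
$$

Condition on $\mathcal F_t$, on $\theta$, and on all $A_l$ with $l\ne i$. The contribution of the $i$th summand to $u_t^\top(P-\hat P)v$ is then a centered Gaussian with standard deviation at most

$$
M^{-1/2}\prod_{l>i}\|A_l\|\prod_{l<i}\|\hat A_l\|.
$$

Jensen's inequality gives $\|\hat A_l\|^k\le\mathbb E[\|A_l\|^k\mid\mathcal F_t]$. By conditional independence, the $k$th absolute moment of this contribution is therefore at most

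$$
(k/M)^{k/2}\,\mathbb E\prod_{l\ne i}\|A_l\|^k\le(k/M)^{k/2}C^{Jk}.
$$

The last step uses the unconditional independence of the $A_l$ and (F3). Minkowski's inequality over $i$ completes the proof. ∎
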